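# Conformal and Bayesian Uncertainty Agree for Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian prediction is optimal when its prior is correct, while conformal prediction (CP) is valid even when the prior is wrong. We determine how far apart the two can be under a correct prior, in finite samples and without regularity assumptions. With $n$ observations, the mean squared difference between a Bayesian $p$-value for a fixed ranking of the labels and its conformalized version is at most $\frac{1}{6(n+1)}+3I_n$. Here $I_n$ is the amount by which the $n$th observation lowers the Bayesian log loss. For $K$ classes, $\sum_n I_n\le\ln K$, so the two agree at the rate $n^{-1/2}$ for most $n$, however many parameters the model has. We also prove that conformal and Bayes-optimal sets have the same expected size up to $\tilde O(K/\sqrt n)$, on average over $n$. A minimax argument then removes the prior: any set-valued learning algorithm can be replaced by an exactly valid one at the same average price. These rates are optimal, the first up to constants and the others up to logarithms.

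## 1 Introduction

A classifier that supports medical decisions must report how much its answer can be trusted. Consider a network that assigns a chest radiograph to one of $K$ diagnoses. A Bayesian network, or an approximation such as MC-Dropout or a deep ensemble, can report a set of diagnoses with posterior probability 90%. This statement concerns the individual patient, but it depends on the prior. CP can report a set that contains the true diagnosis 90% of the time under any data distribution, but that statement is an average over patients.

Karimi and Samavi (2023) asked how conformal uncertainty can be certified and compared with Bayesian uncertainty, and proposed an index based on normalized set size. Such a comparison raises a more basic question: *if the Bayesian model is right, does conformalizing it change the uncertainty it reports?* The study of this question is known as the Burnaev–Wasserman programme (Vovk, Gammerman, and Shafer 2022). To our knowledge, sharp answers exist only for special models, chiefly linear ones.

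In the radiology example, a general answer would let the hospital have both guarantees: average coverage always, and patient-level accuracy whenever the model is right. We make three contributions.

1. We prove a finite-sample relation between conformal and Bayesian $p$-values for every prior, in regression and classification (Theorem 2).
2. We prove that conformal and Bayes-optimal set sizes agree for every prior (Theorem 4), and deduce a guarantee for arbitrary algorithms that involves no prior (Theorem 5).
3. We give matching lower bounds (Theorem 6).

## 2 Background on Conformal and Bayesian Prediction

Let $Z_i=(X_i,Y_i)$ be observations in standard Borel spaces, and put $N=n+1\ge2$. We observe $Z_{1:n}$ and $X_N$. Given an error level $\delta\in(0,1)$, full CP proceeds as follows.

1. Substitute a candidate label $y$ for $Y_N$.
2. Compute scores $R_1,\dots,R_N$ by a rule under which permuting the observations permutes the scores. Small scores mark unusual observations.
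3. With $\xi$ independent and uniform on $[0,1]$, compute
$$V(y)=\frac{\#\{i:R_i<R_N\}+\xi\,\#\{i:R_i=R_N\}}{N}.$$
4. Report $\mathcal C_\delta=\{y:V(y)>\delta\}$.

We write $V=V(Y_N)$ and call the unordered collection of all $N$ observations the *bag*.

**Theorem 1 (Conformal Coverage; Vovk, Gammerman, and Shafer 2022).** *If the observations are exchangeable, then $V$ is uniform on $[0,1]$ conditionally on the bag. In particular, $\mathbb P(Y_N\in\mathcal C_\delta)=1-\delta$.*

Besides coverage, one wants small sets and adaptivity to the individual input. We measure both against a Bayesian model. A *prior* is any distribution of a random law $P$ of $(X,Y)$, and the observations are i.i.d. given $P$. Unless a subscript says otherwise, expectations refer to this joint model.

Let $q(\cdot\mid x;Z_{1:n})$ be the posterior predictive law of a new label at the feature $x$, in a version symmetric in the training observations. For a fresh observation $(X,Y)$, define the conditional mutual information
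$$I_n=I(Y;Z_n\mid X,Z_{1:n-1})=\mathbb E\,\mathrm{KL}\big(q(\cdot\mid X;Z_{1:n})\,\big\|\,q(\cdot\mid X;Z_{1:n-1})\big).$$
The chain rule and data processing give
$$\sum_{n\ge1}I_n\le I(Y;P\mid X),\quad\text{which is at most }\ln K\text{ for }K\text{ labels.}\tag{1}$$

We write $q_x^{-i}$ for the predictive law at $x$ trained on $Z_{-i}$, the $N$ observations with $Z_i$ removed. We write $q_x^{-ij}$ when both $Z_i$ and $Z_j$ are removed.

## 3 Related Work

Melluish et al. (2001) and Wasserman (2011) proposed conformalizing Bayesian predictors, and Fong and Holmes (2021) made this computationally practical. Burnaev and Vovk (2014) proved asymptotic agreement at the rate $n^{-1/2}$ for ridge regression in fixed dimension. Vovk et al. (2019) did the same for least-squares predictive distributions. These two results are the closest to Theorem 2. Burnaev and Nazarov (2016) examined the kernel case experimentally, and Clarté and Zdeborová (2025) studied high-dimensional linear models.

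More general efficiency results assume stability or consistency of the fitted model (Lei et al. 2018; Chernozhukov, Wüthrich, and Zhu 2021). The latter paper uses estimated distribution functions as scores, as we do. Hoff (2023) showed that the predictive density is the Bayes-optimal score subject to exact frequentist coverage. Theorem 4 determines how much that constraint costs. Recent work relates conformal uncertainty to generalized entropies (Zhang and Bates 2026) and to credal sets (Chau et al. 2026).

Two of our tools are borrowed. Removing two observations at once is standard in the analysis of cross-validation (Rogers and Wagner 1978; Kale, Kumar, and Vassilvitskii 2011). The telescoping in (1) underlies pinning and correlation rounding (Montanari 2008; Raghavendra and Tan 2012).

## 4 Comparing Conformal and Bayesian Uncertainty

Fix a measurable real function $s(x,y)$ that ranks the labels and does not depend on the observations. Examples are $s(x,y)=y$ in regression and the softmax output of a pretrained network. Attach an independent uniform variable $\tau_i$ to observation $i$, and regard it as part of that observation. For a law $q$ on the labels, let
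$$u(q;x,y,\tau)=q\{y':s(x,y')<s(x,y)\}+\tau\,q\{y':s(x,y')=s(x,y)\}.$$

Put $U_i=u(q^{-i}_{X_i};X_i,Y_i,\tau_i)$. By the randomized probability integral transform,
$$U_i\text{ is uniform given }(X_i,Z_{-i},\tau_{-i}).\tag{2}$$
The *Bayesian $p$-value* is $U=U_N$. The labels for which it exceeds $\delta$ form a randomized credible set of level $1-\delta$. Let $V$ be the conformal $p$-value with scores $R_i=U_i$. By Theorem 1, it is valid whether or not the prior is correct.

Define
$$D_n=\mathbb E(V-U)^2,\qquad G_n=\mathbb E\int_0^1\big(\mathbb P(U\le t\mid P,Z_{1:n})-t\big)^2dt.$$
Thus $D_n$ measures the conformal correction, and $G_n$ measures how far the true coverage of the credible sets is from nominal.

**Theorem 2 (Conformal–Bayesian Agreement).** *For every prior, every $s$, and every $n\ge1$,*
$$\Big|(n+1)D_n+nG_{n-1}-\frac16\Big|\le3nI_n.\tag{3}$$
*In particular, $D_n\le\frac1{6(n+1)}+3I_n$.*

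*Proof.* **Step 1: reduction to a covariance.** For a distribution function $H$ on $[0,1]$ with quantile function $H^{-1}$, put
$$W(H)=\int_0^1(H(t)-t)^2dt=\int_0^1(H^{-1}(v)-v)^2dv.\tag{4}$$
The integrals agree because each equals the integral of $2|v-t|$ over the region between the graph of $H$ and the diagonal. Since the monotone coupling is optimal, $W(H)$ is also the least mean squared distance between a variable with law $H$ and a uniform variable.

Let $H$ be the empirical distribution function of $U_1,\dots,U_N$. Then $U=H^{-1}(V)$ almost surely, and $V$ is uniform given the bag. Hence $D_n=\mathbb E W(H)$. Put $A_i(t)=\mathbf 1\{U_i\le t\}-t$. Exchangeability and $\int_0^1t(1-t)\,dt=1/6$ give
$$ND_n=\frac16+n\int_0^1\mathbb E[A_1A_2]\,dt.\tag{5}$$

**Step 2: removing two observations.** For $i=1,2$, let $U_i'=u(q^{-12}_{X_i};X_i,Y_i,\tau_i)$ and $B_i(t)=\mathbf 1\{U_i'\le t\}-t$. The variable $B_2$ is a function of $(Z_{-1},\tau_2)$, so (2) gives $\mathbb E[A_1B_2]=0$. Likewise $\mathbb E[A_2B_1]=0$. Therefore
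$$\mathbb E[A_1A_2]+\mathbb E[B_1B_2]=\mathbb E[(A_1-B_1)(A_2-B_2)].$$
Given $(P,Z_{3:N})$, the variables $U_1'$ and $U_2'$ are independent copies of a Bayesian $p$-value trained on $n-1$ observations. Thus $\int_0^1\mathbb E[B_1B_2]\,dt=G_{n-1}$.

Up to endpoints, $|A_i-B_i|$ is the indicator of the interval $J_i$ between $U_i$ and $U_i'$. Combining this with (5),
$$\Big|ND_n+nG_{n-1}-\frac16\Big|\le n\,\mathbb E|J_1\cap J_2|.\tag{6}$$

**Step 3: the intervals rarely meet.** Let $\Delta_i$ be the total variation distance between $q^{-i}_{X_i}$ and $q^{-12}_{X_i}$. Since $u$ integrates a $[0,1]$-valued function against $q$, we have $|J_i|\le\Delta_i$. On the event $\Delta_2\le\Delta_1$, it follows that
$$|J_1\cap J_2|\le\min\big\{\Delta_1,\ (2\Delta_1-|U_1-U_2'|)_+\big\}.$$
Condition on $(X_1,Z_{-1},\tau_{-1})$. This fixes $\Delta_1$ and $U_2'$, and leaves $U_1$ uniform. As a function of $U_1$, the right side is a trapezoid of area $3\Delta_1^2$, so its expectation is at most $3\mathbb E\Delta_1^2$.

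The event $\Delta_1\le\Delta_2$ is symmetric. By Pinsker's inequality, $\mathbb E|J_1\cap J_2|\le6\mathbb E\Delta_1^2\le3I_n$. Substituting in (6) proves (3). ∎

**Corollary 3 (Consequences of Agreement).**

*(a) Classification. For $K$ labels and every prior, $D_n\to0$ and*
$$\sum_{n=1}^MD_n\le\tfrac16\ln(M+1)+3\ln K.$$
*Moreover, $(n+1)D_n+nG_{n-1}\to1/6$ along a set of $n$ of density one.*

*(b) Gaussian processes. Let $Y=f(X)+\varepsilon$, where $f$ is a Gaussian process with $\operatorname{Var}f(x)\le b$ for all $x$, the noise is standard normal, and $f,X,\varepsilon$ are independent. For every such kernel, every feature law, and every $n$,*
$$D_n\le\frac{1+9b(1+b)}{6(n+1)}.$$

*(c) Individual coverage. For every prior,*
$$\mathbb E\int_0^1\big(\mathbb P(Y_N\notin\mathcal C_\delta\mid Z_{1:n},X_N)-\delta\big)^2d\delta\le D_n.$$

*(d) Optimality. If a $p$-value $V'$ is exactly uniform under every i.i.d. law of the pairs $(Z_i,\tau_i)$, then $\mathbb E(V'-U)^2\ge D_n$.*

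*(e) Approximate inference. Replace $q$ by a symmetric approximation whose total variation error has root mean square at most $\eta$. The resulting conformal $p$-value satisfies $\|\tilde V-U\|_{L^2}\le\sqrt{D_n}+2\eta$.*

*Proof.* (a) The first two claims follow from Theorem 2 and (1). By Kronecker's lemma, $M^{-1}\sum_{n\le M}nI_n\to0$. Hence $nI_n\to0$ along a set of density one.

(b) Given the features, let $\Theta$ be the inverse covariance matrix of $Y_{1:N}$. Then $\Theta$ is at most the identity, and $\Theta_{jj}\ge1/(1+b)$. The squared partial correlations $\rho_j^2=\Theta_{1j}^2/(\Theta_{11}\Theta_{jj})$ satisfy
$$\sum_{j\ne1}\rho_j^2\le(1+b)\frac{(\Theta^2)_{11}-\Theta_{11}^2}{\Theta_{11}}\le(1+b)(1-\Theta_{11})\le b.$$
Exchangeability gives $\mathbb E\rho_2^2\le b/n$. Also, $1-\rho_2^2$ is a ratio of two conditional variances in $[1,1+b]$, so it is at least $1/(1+b)$. Thus $I_n=-\frac12\mathbb E\ln(1-\rho_2^2)\le b(1+b)/(2n)$, and (3) applies.

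(c) Let $H'$ be the distribution function of $V$ given $(Z_{1:n},X_N)$. Under this conditioning $U$ is uniform. The coupling description of $W$ gives $\mathbb EW(H')\le D_n$.

(d) Average $\mathbb P(V'\le t\mid\text{observations})$ over permutations of the observations. The result is a symmetric unbiased estimator of the constant $t$ under every finitely supported law, so it equals $t$ identically (Halmos 1946). Hence $V'$ is uniform given the bag, while $U$ has law $H$ given the bag. Therefore $\mathbb E(V'-U)^2\ge\mathbb EW(H)=D_n$.

(e) The approximate Bayesian $p$-value satisfies $\|\tilde U-U\|_{L^2}\le\eta$. The argument in (d) applies to the approximate scores too, giving $\|\tilde V-\tilde U\|_{L^2}\le\|V-\tilde U\|_{L^2}\le\sqrt{D_n}+\eta$. The triangle inequality finishes the proof. ∎

We next consider set size for $K\ge2$ labels. The ranking of the labels is now learned from the data.

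Let $S_n=S_n(Z_{1:n})$ be the least posterior expected size among all randomized rules $x\mapsto\mathcal B(x)$ satisfying $\mathbb P(Y_N\in\mathcal B(X_N)\mid Z_{1:n})\ge1-\delta$. These rules include the smallest credible sets.

For the conformal predictor, let $\mu(\mathbf y)$ be the probability of the label vector $\mathbf y\in[K]^N$ given $X_{1:N}$, in a version that respects permutations. Let $w_i(\mathbf y)$ be the marginal probability of $\mathbf y_{-i}$. Define $\mathcal C_n^*$ using the scores $R_i=-w_i$. Almost surely $q^{-i}_{X_i}(Y_i)=\mu/w_i$. Thus this is the usual conformal Bayes predictor, extended to candidates of probability zero.

**Theorem 4 (Agreement of Set Sizes).** *There is an absolute constant $C$ such that, for every prior on $K$ labels and all $n\ge1$ and $\delta\in(0,1)$,*
$$\big|\,\mathbb E|\mathcal C_n^*|-\mathbb ES_n\big|\le\frac{CK\ln(KN)}{\delta^2}\sqrt{\frac1N+I_n}.\tag{7}$$
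*Consequently, these differences summed over $n\le M$ are at most*
$$B_M=C'\delta^{-2}K\ln(KM)\sqrt{M\ln K},$$
*where $C'$ is absolute.*

*Proof.* Put $\sigma=(1/N+I_n)^{1/2}$, $L=\ln(KN)$, and $\Lambda=K/(\sigma L)$. Both sizes lie in $[0,K]$, so we may assume $\sigma L\le\delta$. Then $\Lambda\ge K/\delta$, $\ln\Lambda\le L$, and $\delta N>1$.

**Step 1: concentration of leave-one-out averages.** Let $f:[-\infty,0]\to\mathbb R^d$ have Euclidean norm at most $1$ and be $2$-Lipschitz on $(-\infty,0]$. Define $g_i(x,y)=f(\ln q_x^{-i}(y))$, define $g_{ij}$ similarly, and let $T=N^{-1}\sum_ig_i(Z_i)$. Writing $\|\cdot\|$ for the $L^2$ norm, we claim that
$$\big\|T-\mathbb E[g_N(Z_N)\mid Z_{1:n}]\big\|\le14\sigma.\tag{8}$$

The inequality $\min(1,|z|)^2\le e(z-1+e^{-z})$ implies
$$\sum_yp(y)\min\{1,|\ln(p(y)/p'(y))|\}^2\le e\,\mathrm{KL}(p\|p').$$
Hence $\beta=\|g_1(Z_1)-g_{12}(Z_1)\|$ satisfies $\beta^2\le4eI_n$.

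Write $Pg=\int g\,dP$. Let $a_i=g_i(Z_i)-Pg_i$, and for $i=1,2$ let $b_i=g_{12}(Z_i)-Pg_{12}$. Both $a_i$ and $b_i$ have mean zero given $(P,Z_{-i})$. Consequently
$$\mathbb E\langle a_1,a_2\rangle=\mathbb E\langle a_1-b_1,a_2-b_2\rangle\le\beta^2,$$
and $\|N^{-1}\sum_ia_i\|\le N^{-1/2}+\beta$. Jensen's inequality gives $\|Pg_i-Pg_{ij}\|\le\beta$, so $\|Pg_i-Pg_N\|\le2\beta$. Therefore
$$\|T-Pg_N\|\le N^{-1/2}+3\beta.$$

Moreover, $T$ is within $\beta+1/N$ of $N^{-1}\sum_{i\le n}g_{iN}(Z_i)$, which is a function of $Z_{1:n}$. Thus $\|T-\mathbb E[T\mid Z_{1:n}]\|\le\beta+1/N$. Since $\mathbb E[g_N(Z_N)\mid Z_{1:n}]=\mathbb E[Pg_N\mid Z_{1:n}]$, the left side of (8) is at most $4\beta+2N^{-1/2}\le14\sigma$.

**Step 2: uniformity over thresholds.** Let $\psi_\lambda(p)=(1-1/(\lambda p))_+$, with $\psi_\lambda(0)=0$. Define
$$T(\lambda)=\frac1N\sum_i\psi_\lambda\big(q^{-i}_{X_i}(Y_i)\big),\qquad\Psi(\lambda)=\mathbb E\big[\psi_\lambda\big(q^{-N}_{X_N}(Y_N)\big)\mid Z_{1:n}\big],$$
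and $\Xi=\sup_{1\le\lambda\le\Lambda}|T(\lambda)-\Psi(\lambda)|$.

We have $\psi_\lambda(p)=\kappa(\ln p+\ln\lambda)$, where $\kappa(z)=(1-e^{-z})_+$. For a partition $(t_j)$ of $[0,\ln\Lambda]$, consider
$$f(z)=\big(\kappa(z+t_j)-\kappa(z+t_{j-1})\big)_j.$$
Its coordinates are nonnegative and sum to at most $1$. It is $2$-Lipschitz because $\kappa'$ has total variation $2$. By (8), the largest increment of $T-\Psi$ over this partition has $L^2$ norm at most $14\sigma$.

Apply this to the dyadic partitions of depths $0,\dots,J$, where $J=\lceil\log_2(L\sqrt N)\rceil$. Since $T(1)=\Psi(1)=0$, the value at each point of the finest grid is a sum of at most one increment per depth. Between grid points, $T-\Psi$ is $1$-Lipschitz in $\ln\lambda$. Thus, for an absolute constant $C_0$,
$$\|\Xi\|\le14\sigma(J+1)+N^{-1/2}\le C_0\sigma L.\tag{9}$$

**Step 3: formulas for the two sizes.** We have $\lambda\Psi(\lambda)=\mathbb E[\sum_y(\lambda q^{-N}_{X_N}(y)-1)_+\mid Z_{1:n}]$. Weak duality gives $\lambda(1-\delta-\Psi(\lambda))\le S_n$. The same quantity is at most $K-\delta\lambda$, because $\lambda\Psi(\lambda)\ge\lambda-K$. Hence
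$$\lambda(1-\delta-\Psi(\lambda))\le S_n-(\delta\lambda-K)_+.\tag{10}$$

Let $1/\lambda^*$ be the conditional $\delta$-quantile of $q^{-N}_{X_N}(Y_N)$ given $Z_{1:n}$. Thresholding the predictive probabilities there, with randomization at ties, shows that $S_n=\lambda^*(1-\delta-\Psi(\lambda^*))$. Labels of probability at most $\theta$ have total mass at most $K\theta$, so $1\le\lambda^*\le K/\delta$.

For the conformal set, fix the features and $\mathbf y$. Let $\ell$ be the $\lceil\delta N\rceil$th largest $w_i$. Let $c_i$ be the probability that $y_i$ is included when observation $i$ is the test point. The $c_i$ average to $1-\delta$, with $c_i=1$ if $w_i<\ell$ and $c_i=0$ if $w_i>\ell$. By exchangeability,
$$\mathbb E|\mathcal C_n^*|=\mathbb E\sum_{\mathbf y}v(\mathbf y),\qquad v=\frac1N\sum_ic_iw_i=(1-\delta)\ell-\frac1N\sum_i(\ell-w_i)_+.\tag{11}$$
Replacing $\ell$ by another value can only decrease the last expression, again by weak duality. When $\mu>0$, its value at $\lambda\mu$ is $\mu\lambda(1-\delta-T(\lambda))$.

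Taking $\lambda=\lambda^*$, and using $v\ge0$ when $\mu=0$, gives
$$\mathbb E|\mathcal C_n^*|\ge\mathbb ES_n-(K/\delta)\,\mathbb E\Xi.$$
With (9), this proves one direction of (7).

**Step 4: label vectors with $\ell\le\Lambda\mu$.** If $\mu=0$, then $v=0$. Otherwise $\lambda=\ell/\mu$ lies in $[1,\Lambda]$, and (10) gives
$$v/\mu\le S_n+\lambda\Xi-(\delta\lambda-K)_+\le S_n+\frac{K\Xi}{\delta}+\frac{\Lambda\Xi^2}{\delta}.$$
For the last inequality, treat $\Xi\le\delta$ and $\Xi>\delta$ separately. By (9), these vectors contribute at most $\mathbb ES_n+(C_0+C_0^2)K\sigma L/\delta$ to (11).

**Step 5: label vectors with $\ell>\Lambda\mu$.** Such vectors may have probability zero and still contribute to set size. At least $\lceil\delta N\rceil\ge2$ indices have $w_i\ge\ell$. Hence at least a fraction $\delta^2/2$ of the pairs $i\ne j$ have $\min(w_i,w_j)\ge\ell\ge v$.

Let $r$ be the joint law of $(Y_1,Y_2)$ given $(X_{1:N},Y_{3:N})$, with marginals $r_1,r_2$. Put $h(a,b)=\min\{r_1(a),r_2(b)\}$. By exchangeability, the remaining contribution to (11) is at most
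$$\frac2{\delta^2}\,\mathbb E\sum_{a,b}h(a,b)\,\mathbf 1\{h(a,b)>\Lambda r(a,b)\}.$$

Terms with $\max\{r_1(a),r_2(b)\}<4/\Lambda$ sum to at most $4K^2/\Lambda$. For every other nonzero term, $h\le\Lambda r_1r_2/4$, and therefore $r<r_1r_2/4$. It follows that $h\le\Lambda(\sqrt{r_1r_2}-\sqrt r)^2$.

The sum of these squares is at most $\mathrm{KL}(r\|r_1\otimes r_2)$, whose expectation is at most $I_n$ by the chain rule. The remaining contribution is therefore at most
$$2\delta^{-2}(4K^2/\Lambda+\Lambda I_n)\le10K\sigma L/\delta^2.$$
This proves (7). The cumulative bound follows from $\sum_{n\le M}\sqrt{I_n}\le\sqrt{M\ln K}$. ∎

Because Theorem 4 is uniform over priors, it has a purely frequentist consequence. Let $\mathcal A_n$ be any set-valued predictor trained on $n$ observations. For a fixed law $P$, let $\alpha_n=\mathbb P_P(Y_N\notin\mathcal A_n\mid Z_{1:n})$ and define
$$\operatorname{cost}_n(P)=\mathbb E_P\Big[|\mathcal A_n|+\frac K\delta(\alpha_n-\delta)_+\Big].$$
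If the trained predictor has the required coverage, this is its expected size. Otherwise, the second term pays for a repair available to someone who knows $P$: report all labels with probability $(\alpha_n-\delta)/\alpha_n$.

**Theorem 5 (Validity for Arbitrary Algorithms).** *Let the feature space be countable. For any $\mathcal A_1,\dots,\mathcal A_M$, there are predictors $\mathcal C_1,\dots,\mathcal C_M$, with $\mathcal C_n$ trained on $n$ observations, such that:*

- *each $\mathcal C_n$ has coverage exactly $1-\delta$ under every exchangeable law;*
- *for every $P$,* $\ \sum_{n\le M}\mathbb E_P|\mathcal C_n|\le\sum_{n\le M}\operatorname{cost}_n(P)+B_M$.

*Proof.* Describe a sequence of predictors by inclusion probabilities $c_n(z_1,\dots,z_{n+1})\in[0,1]$. Require that each $c_n$ average to $1-\delta$ over the permutations of every input. Such sequences have exact coverage, and they form a compact convex set in the product topology. For each $P$,
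$$F_P(c)=\sum_{n\le M}\big(\mathbb E_P|\mathcal C_n|-\operatorname{cost}_n(P)\big)$$
is affine in $c$, and it is continuous by dominated convergence.

Take a finitely supported prior and put $\bar\alpha_n=\mathbb E[\alpha_n\mid Z_{1:n}]$. Repairing $\mathcal A_n$ with $\bar\alpha_n$ in place of $\alpha_n$ gives a rule allowed in the definition of $S_n$. By Jensen's inequality, $\mathbb ES_n\le\mathbb E\operatorname{cost}_n(P)$. Theorem 4 then provides a sequence $c$ with $\mathbb EF_P(c)\le B_M$.

We use the minimax theorem (Fan 1953) in the following form. If every finite convex combination of a family of continuous affine functions on a compact convex set is at most $B$ somewhere, then all the functions are at most $B$ at a common point. That point gives the required predictors. ∎

**Theorem 6 (Sharpness).**

*(a) A prior concentrated on one law has $D_n=1/(6(n+1))$.*

*(b) Let $d_1<\dots<d_k$ be positive integers with gaps of at least $8$. There are a prior on $2^k$ labels and a ranking $s$ such that $\mathbb E|V-U|\ge1/400$ at every $n=d_j$. Hence the worst case of $\sum_{n\le M}D_n$ is $\Theta(\ln M+\ln K)$ whenever $K\ge2$ and $M\ge8\log_2K$.*

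*(c) Let $K\ge3$ and $\delta\le1/2$. Let $P_0$ have a constant feature, give label $1$ probability $1-\delta$, and spread the remainder uniformly. For $n\ge8$, every predictor with coverage at least $1-\delta$ under all i.i.d. laws satisfies*
$$\mathbb E_{P_0}|\mathcal C|\ge1+\frac{K-2}{200\sqrt{n\ln n}}.$$
*The set $\{1\}$ has the required coverage under $P_0$. Thus, for fixed $\delta$, the bound $B_M$ in Theorems 4 and 5 is optimal up to logarithmic factors.*

*Proof.* (a) Here $I_n=G_{n-1}=0$, so (3) gives the claim.

(b) Let $X$ be uniform on $\mathbb F_2^{d_k}$. The label consists of $k$ bits, ranked lexicographically. Bit $j$ is $Y^j=\langle\theta_j,X^{(j)}\rangle+\beta_j$, where $X^{(j)}$ contains the first $d_j$ coordinates. The $\theta_j$ are uniform, the $\beta_j$ are Bernoulli$(1/4)$, and all are independent.

Fix $n=d_j$ and write $x_i=X_i^{(j)}$. Let $E$ be the event that $x_1,\dots,x_N$ span $\mathbb F_2^n$ and that no linear function fits all the pairs $(x_i,Y_i^j)$. Put $g(t)=|t-1/2|-1/4$, which has integral zero. Since $E$ depends only on the bag, $\mathbb E[g(V)\mathbf 1_E]=0$. We evaluate $\mathbb E[g(U)\mathbf 1_E\mid Z_{1:n},X_N]$.

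Suppose $x_1,\dots,x_n$ are dependent. Then $E$ requires $x_N$ to lie outside their span, so $E$ does not depend on $Y_N$. The conditional expectation is zero by (2).

Otherwise $x_N=\sum_{i\in S}x_i$ for a unique set $S$, and $E$ occurs exactly when $|S|$ is even and $\beta_j=1$. The training values of bit $j$ are uniform whatever $\beta_j$ is, so $\beta_j=1$ still has probability $1/4$. The conditional expectation is therefore zero for odd $|S|$, and at least $-1/16$ for even $|S|$.

If $|S|$ is even and the earlier bits of $Y_N$ are determined by the conditioning, then $E$ says that $U$ lies in a specified one of $[0,1/4]$ and $[3/4,1]$. The conditional expectation is then $1/32$.

A basis with even $|S|$ has probability $\frac12\prod_{i\le n}(1-2^{-i})\ge1/8$. For $j>1$, the earlier bits are determined unless a nonzero affine function on $\mathbb F_2^{d_{j-1}}$ vanishes at all training features. This has probability at most $2^{d_{j-1}+1-n}\le1/128$. Since $g$ is $1$-Lipschitz,
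$$\mathbb E|V-U|\ge\mathbb E[g(U)\mathbf 1_E]\ge\frac1{32}\Big(\frac18-\frac1{128}\Big)-\frac1{16\cdot128}>\frac1{400}.$$
For the last claim, take $d_j=8j$ and $k=\lfloor\log_2K\rfloor$, and combine with (a) and Corollary 3(a).

(c) Put $\gamma=\ln n\ge2$ and $\eta=(n\gamma)^{-1/2}$. Define $P_1$ like $P_0$, with total mass $\delta(1+\eta)$ outside label $1$. Let $\rho=|\mathcal C\setminus\{1\}|/(K-1)$. Coverage under $P_1$ forces $\mathbb E_{P_1}\rho\ge\eta/(1+\eta)\ge\eta/2$.

The likelihood ratio $dP_1/dP_0$ has mean $1$ and lies in $[1-\eta,1+\eta]$. By $t\le e^{t-1}$ and Hoeffding's lemma, the likelihood ratio of the training sample has $L^\gamma$ norm at most $e^{n\gamma\eta^2/2}=\sqrt e$. Since $\rho\le1$, Hölder's inequality gives
$$\mathbb E_{P_0}\rho\ge\Big(\frac{\eta}{2\sqrt e}\Big)^{\gamma/(\gamma-1)}\ge\frac{\eta}{2\sqrt e}\,e^{-4}\ge\frac\eta{200}.$$
The middle step uses $\eta/(2\sqrt e)\ge n^{-2}$.

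Finally, coverage under $P_0$ and $\delta\le1/2$ force $\mathbb P_{P_0}(1\in\mathcal C)\ge1-\mathbb E_{P_0}\rho$. Hence $\mathbb E_{P_0}|\mathcal C|\ge1+(K-2)\mathbb E_{P_0}\rho$. ∎

### 4.1 Interpretation of the Comparison

Equation (3) says that the conformal correction and the coverage error of the credible sets add up to about $1/(6n)$ whenever $nI_n$ is small. A model that knows its own coverage exactly receives the largest correction. A flexible model has already absorbed part of the sampling noise and receives a smaller one.

The number of parameters never enters, and the posterior need not have concentrated. For $K=1000$ and $n$ chosen uniformly between one and two million, the root mean square difference between the two $p$-values is below $0.005$ for every prior. Theorem 6(b) shows that some exceptional sample sizes must be allowed. They can occur only where the learning curve drops abruptly.

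The index of Karimi and Samavi (2023) combines the normalized size $|\mathcal C|/K$ with the marginal coverage probability, applied to an individual input. No informative method justifies that application for all distributions (Vovk 2012; Barber et al. 2021). Under a correct prior, Corollary 3(c) justifies it for $\mathcal C_\delta$, with root mean square error at most $\sqrt{D_n}$ over inputs, training sets, and levels. For $\mathcal C_n^*$, Theorem 4 identifies the expected normalized size with its Bayesian counterpart.

These are two different predictors, and Theorem 2 does need a fixed ranking. To see this, take binary labels without features, with success probability $1/2\pm a$ under equal prior weights, and rank labels by their current predictive probability. As $a\to0$, we have $I_n\to0$. Yet for even $N$, the labels split equally with probability of order $n^{-1/2}$. On that event each label is the less likely one given the others, so every $U_i\le1/2$ and $W(H)\ge1/24$. Thus $D_n$ is at least of order $n^{-1/2}$.

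## 5 Conclusion

For every prior on finitely many labels, conformal and Bayesian uncertainty agree at the parametric rate for most sample sizes. This holds for $p$-values and, up to logarithms, for expected set sizes. For Gaussian processes with bounded kernels, the $p$-values agree at that rate for every sample size. Uniformity over priors also gives the cumulative price of exact validity for arbitrary algorithms, without a stability assumption.

Two questions remain open. The first is the best rate at which a single conformal predictor can match the smallest credible sets in both size and individual coverage. The second is whether the predictors of Theorem 5, whose existence follows from a minimax argument, can be computed efficiently.
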